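\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lo}{\phi_{\rm lo}}
\newcommand{\hi}{\phi_{\rm hi}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Continuum Tomographic Phase Retrieval with One Mask for All Objects}
\author{Claude}
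\date{Autonomous unpublished manuscript}

\begin{abstract}
Dark-field tomographic phase retrieval is analyzed for compactly supported objects on $\IR^3$ and a single random phase mask of H\"older exponent $\gamma$. The following is proved to hold with probability one, for all objects and all measurement schemes at once. The coded diffraction patterns determine every object of Sobolev class $H^\gamma$, up to a global phase factor, if and only if no plane contains all but finitely many of the directions. For the other infinite schemes, single-axis tilt among them, all ambiguities are identified, and no mask can remove them. When $\gamma\le 1/2$, arbitrarily short conical or dual-axis tilt series determine every square-integrable object.
\end{abstract}

\maketitle

\section{Introduction}

A basic theorem of computed tomography (CT) says that a compactly supported function is determined by its projections in any infinite set of directions, and in no finite set \cite{SSW}. In diffractive imaging the projections are not observed. One records their Fourier intensities, possibly after multiplication by a known mask.

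For objects on an $n\times n\times n$ grid, Fannjiang \cite{F22,F24} obtained uniqueness from $n+1$ such patterns, building on his irreducibility theorem for randomly masked arrays \cite{F12}. In those results the object is fixed first, and the exceptional set of masks depends on it. He also pointed out that no counterpart of the continuum CT theorem was known for intensity data \cite[Section 3]{F22}.

In an instrument the mask is installed before the object is chosen. This note therefore asks: Can one mask serve all objects in the continuum and, if so, for exactly which sets of directions?

We show that almost every realization of a standard random phase screen serves all objects that are smoother than the screen. The condition on the directions differs from that of CT: infinitely many of them must lie outside every plane. Thus a full rotation about an axis perpendicular to the beam fails for every mask, and no finite number of extra directions repairs it. Any infinite subset of a conical tilt series succeeds.

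The closest continuum results use either several masks or a reference wave. Jaming and Rathmair \cite{JR} determine every function in $L^2(\IR)$ with three masks, and every function in $L^2(\IR^2)$ with five. Maretzke \cite{Mar} proves uniqueness for near-field imaging and tomography at one detector distance, with the unscattered beam as the reference. We have one mask and no reference. That the Gaussian statistics of speckle \cite{Good} can reveal a field from a single exposure is an idea of Lee and Park \cite{LP}; see \cite{Hu} for recent single-mask experiments. Here such statistics are derived from one realization of a thin mask, simultaneously for an infinite-dimensional class of fields whose Sobolev exponent cannot be lowered.

The model and the mask are described in Section \ref{sec:model} and the projections in Section \ref{sec:tomo}. In Section \ref{sec:patterns} we exhibit two kinds of ambiguity and analyze the high-frequency part of a coded pattern. In Section \ref{sec:unique} we first reduce phase retrieval to CT with an unknown phase factor in each projection (Theorem \ref{thm:reduce}), and then solve the latter problem (Theorem \ref{thm:sync}). Together these give the main result, Theorem \ref{thm:main}. It is then extended to rough objects (Theorem \ref{thm:rough}) and to unknown sample positions and beam intensities (Theorem \ref{thm:jitter}). Section \ref{sec:end} discusses the limitations.

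\section{Dark-field model and random mask}\label{sec:model}

We write $\wh u(\bk)=\int u(\bx)e^{-\im\bk\cdot\bx}d\bx$ and $\langle u,v\rangle=\int u\bar v$, and $\|\cdot\|$ is the $L^2$ norm. The compactly supported, complex-valued members of the Sobolev space $H^s$ form the space $H^s_c$, and $L^2_c=H^0_c$.

In the Born and projection approximations, the scattered wave leaving the object is a constant multiple of a projection $u$ of the object. As in \cite[Section 2]{F22}, the unscattered wave is discarded. The datum is then the \emph{coded diffraction pattern}
\[
|\wh{\mu u}(\bk)|^2,\qquad \bk\in\IR^2,
\]
where $\mu=e^{\im\phi}$ is a known phase mask.

The mask of \cite{F22} is random down to the finest scale of the object. In the continuum this calls for randomness at every scale. We fix $c_0>0$ and $0<\gamma<1$, and take for $\phi$ the real, centered, stationary Gaussian field with
\begin{equation}\label{mask}
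\IE[\phi(\bx)\phi(\by)]=\int_{\IR^2}e^{\im\eta\cdot(\bx-\by)}S(\eta)\,d\eta,\qquad S(\eta)=c_0(1+|\eta|^2)^{-1-\gamma}.
\end{equation}
This is a phase screen of von K\'arm\'an type, with $\gamma=5/6$ the Kolmogorov exponent. Since $\IE|\phi(\bx)-\phi(\by)|^2\le C|\bx-\by|^{2\gamma}$, we may take $\phi$ to be locally H\"older continuous of every order less than $\gamma$.

\section{Continuum tomography}\label{sec:tomo}

A \emph{view} is a real $2\times3$ matrix $\bt$ of rank two. Its \emph{direction} is the line $\ker\bt$ and its \emph{slice} is the plane $P_\bt=(\ker\bt)^\perp$. The \emph{projection} $f_\bt$ of an object $f\in L^2_c(\IR^3)$ is its push-forward under $\bt$, so that the Fourier slice theorem reads
\begin{equation}\label{slice}
\wh{f_\bt}(\bk)=\wh f(\bt^{\top}\bk),\qquad \bt^\top\IR^2=P_\bt .
\end{equation}
Matrices with orthonormal rows give the line integrals of a rotated object. The $z$-lines of \cite{F22} correspond to $\bt(x,y,z)=(x-\alpha z,y-\beta z)$, and similarly for the $x$- and $y$-lines.

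A \emph{scheme} $\cT$ is a set of views with distinct directions. We call it \emph{almost coplanar} if some plane contains all but finitely many of its directions. Every finite scheme is almost coplanar. If directions are represented on the unit sphere, single-axis tilt follows a great circle, dual-axis tilt follows two great circles, and conical tilt follows a small circle.

After a linear change of variables, projection is integration in the last variable over a bounded interval. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{Hs}
f\in H^s_c(\IR^3),\ s\ge0\quad\Longrightarrow\quad f_\bt\in H^s_c(\IR^2)\ \text{ for every view }\bt.
\end{equation}

\subsection{Smoothing along a tilt series}
Smoothness in one detector direction will be enough for us. For a unit vector $\be\in\IR^2$, let $\cH_\be$ be the space of $u\in L^2_c(\IR^2)$ with
\[
\|u\|_\be^2:=\int(1+|\be\cdot\bk|^2)^\gamma|\wh u(\bk)|^2d\bk<\infty .
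\]
It contains $H^\gamma_c(\IR^2)$. The next statement is a directional form of the familiar gain of half a derivative by the X-ray transform \cite{Nat}. Put
\[
\sigma=\max(0,\gamma-1/2).
\]

\begin{prop}\label{prop:smooth}
Let $\bd(\tau)$ be a circle on the unit sphere, parametrized by arc length, and let $f\in H^\sigma_c(\IR^3)$. For almost every $\tau$, every view $\bt$ with direction $\bd(\tau)$ satisfies $f_\bt\in\cH_\be$, where $\be=\bt\bd'(\tau)/|\bt\bd'(\tau)|$.
\end{prop}

\begin{proof}
Consider the map $(\tau,k_1,k_2)\mapsto\xi=k_1\bd'+k_2\,\bd\times\bd'$. Since $\bd\cdot\xi=0$, its Jacobian has modulus $|\bd\cdot\partial_\tau\xi|=|\bd'\cdot\xi|$. Almost every $\xi\in\IR^3$ is orthogonal to at most two points of the circle. The area formula gives
\[
\int d\tau\int_{\bd(\tau)^\perp}|\bd'\cdot\xi|\,|\xi|^{2\sigma}|\wh f(\xi)|^2\le2\int_{\IR^3}|\xi|^{2\sigma}|\wh f(\xi)|^2<\infty ,
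\]
so the inner integral is finite for almost every $\tau$. Now use
\[
(1+|\bd'\cdot\xi|^2)^\gamma\le2+2|\bd'\cdot\xi|\,|\xi|^{2\sigma},
\]
together with \eqref{slice}, \eqref{Hs} for $s=0$, and $\bd'\cdot\bt^\top\bk=\bt\bd'\cdot\bk$. Note that $\bt\bd'\neq0$ because $\bd'\perp\bd$.
\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

\subsection{Inherent ambiguities}
The first ambiguity concerns one pattern and fields as rough as the mask.

\begin{ex}[Shift]\label{ex:shift}
Let $0\ne u\in C_c^\infty(\IR^2)$ and $\by\neq0$, and put
\[
v(\bx)=\overline{\mu(\bx)}\,\mu(\bx-\by)u(\bx-\by).
\]
Then $\mu v$ is a translate of $\mu u$, so $u$ and $v$ have the same coded pattern. They have different supports. By the H\"older continuity of $\phi$, we have $v\in H^s_c$ for every $s<\gamma$.
\end{ex}

The second ambiguity is three-dimensional and does not depend on the mask.

\begin{ex}[Vortex pairs]\label{ex:vortex}
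Choose orthonormal coordinates whose third axis is a given vector $\ba$. Let $Q(\xi_1,\xi_2)$ be a homogeneous polynomial of positive degree that is coprime to $\bar Q$, the polynomial with conjugate coefficients. In particular, the real zeros of $Q$ lie on the axis $\IR\ba$. We call $f,g\in L^2_c(\IR^3)$ a \emph{vortex pair with axis $\ba$} if
\begin{equation}\label{vortex}
\wh f=Q\,\wh h,\qquad \wh g=e^{\im\theta}\bar Q\,\wh h
\end{equation}
for some such $Q$, some $\theta\in\IR$ and some compactly supported distribution $h\neq0$. The simplest instance is
\begin{equation}\label{simple}
f=(\partial_1+\im\partial_2)h,\qquad g=(\partial_1-\im\partial_2)h .
\end{equation}
The two objects are not proportional, since $\bar Q/Q$ is not constant. But $\bar Q/Q$ is a constant of modulus one on each plane containing $\ba$. By \eqref{slice},
\begin{equation}\label{proj}
g_\bt=e^{\im\theta_\bt}f_\bt\quad\text{for some }\theta_\bt\in\IR
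\end{equation}
whenever the direction of $\bt$ is orthogonal to $\ba$. Relation \eqref{proj} also holds whenever $f_\bt=0$, for then $\wh h$ vanishes on $P_\bt$.

Now let $\cT$ be any almost coplanar scheme, with all directions orthogonal to $\ba$ except $\bd_1,\dots,\bd_m$. In \eqref{simple} take
\[
h=(\bd_1\cdot\nabla)\cdots(\bd_m\cdot\nabla)h_0,\qquad 0\neq h_0\in C_c^\infty(\IR^3).
\]
Then $f,g\in C_c^\infty$ satisfy \eqref{proj} for all $\bt\in\cT$. Their coded patterns agree for every mask, even if many masks are used in each view.
\end{ex}

Conjugating a factor of the Fourier transform is the classical source of non-uniqueness in phase retrieval \cite{Hayes}, and masks are introduced to prevent it. The point of Example \ref{ex:vortex} is that no mask detects the conjugation of these particular factors.

\subsection{High-frequency speckle}
To magnify the tail of a pattern, put
\[
Z_Ku(\bw)=K^{1+\gamma}\,\wh{\mu u}(K\bw),\qquad K=1,2,\dots
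\]
For a closed disc $B\subset\IR^2\setminus\{0\}$ we compare two patterns by
\[
D^B_K(u,v)=\int_B\big||Z_Ku|^2-|Z_Kv|^2\big|\,d\bw=K^{2\gamma}\int_{KB}\big||\wh{\mu u}|^2-|\wh{\mu v}|^2\big|\,d\bk .
\]
We shall use repeatedly the inequality
\begin{equation}\label{CS}
\big\||Z|^2-|Y|^2\big\|_{L^1(B)}\le\|Z-Y\|_{L^2(B)}\big(\|Z\|_{L^2(B)}+\|Y\|_{L^2(B)}\big).
\end{equation}

Let $\zeta$ be a standard complex Gaussian vector in a two-dimensional subspace of $L^2$ containing $u$ and $v$, and define
\[
\rho(u,v)=\IE\,\big||\langle u,\zeta\rangle|^2-|\langle v,\zeta\rangle|^2\big| .
\]
This is a continuous function of the Gram matrix of $u,v$, and it can be computed as in \cite{CSV}. The Hermitian form inside the expectation has eigenvalues $\alpha\ge0\ge-\beta$, where
\[
\alpha-\beta=\|u\|^2-\|v\|^2,\qquad \alpha\beta=\|u\|^2\|v\|^2-|\langle u,v\rangle|^2 .
\]
With independent standard exponential variables $E_1,E_2$ we get $\rho=\IE|\alpha E_1-\beta E_2|=(\alpha^2+\beta^2)/(\alpha+\beta)$, read as $0$ if $\alpha=\beta=0$. Thus $\rho\ge(\alpha+\beta)/2$. Since $(\alpha+\beta)^2=(\|u\|^2+\|v\|^2)^2-4|\langle u,v\rangle|^2$, it follows that
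\begin{equation}\label{rho}
\rho(u,v)\ge\tfrac12\big(\|u\|^2+\|v\|^2\big)^{1/2}\min_{\theta\in\IR}\|v-e^{\im\theta}u\| .
\end{equation}

\begin{prop}[Speckle limit]\label{prop:speckle}
For fixed $u,v\in C_c^\infty(\IR^2)$ and a fixed disc $B$ as above,
\[
D_K^B(u,v)\longrightarrow c_B\,\rho(u,v)\quad\text{in probability as }K\to\infty,
\]
where $c_B=\int_Bb(\bw)\,d\bw$ and $b(\bw)=(2\pi)^2c_0|\bw|^{-2-2\gamma}$.
\end{prop}

\begin{proof}
We linearize $e^{\im\phi}$ in the high frequencies only, as in Bony's paralinearization \cite{Bony}. Let $L=K^{3/4}$ and $M=K^{7/8}$. The assertion concerns only the law of $D_K^B$. So we may write $\phi=\lo+\hi$, with independent Gaussian fields of spectral densities $S\mathbf 1_{|\eta|\le L}$ and $S\mathbf 1_{|\eta|>L}$. Then
\[
\mu u=a_u+\im\hi a_u+r_u,\qquad a_u=e^{\im\lo}u,\qquad |r_u|\le\tfrac12\hi^2|u|,
\]
and likewise for $v$. The pair $a_u,a_v$ has the same Gram matrix as $u,v$.

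The variance of $\hi(\bx)$ is $O(L^{-2\gamma})$. Hence
\begin{equation}\label{rem}
\IE\,K^{2\gamma}\|r_u\|^2\le CK^{2\gamma}L^{-4\gamma}=CK^{-\gamma}.
\end{equation}
A derivative of $\lo$ of order $j$ is, at each point, Gaussian with standard deviation $O(L^j)$. The chain rule and H\"older's inequality give $\IE\|a_u\|^2_{H^N}\le C_NL^{2N}$ for every $N$. Consequently $\IE\int_{|\bk|>M}|\wh{a_u}|^2\le C_NK^{-N/4}$, and the event
\[
\mathcal E_K=\Big\{\int_{|\bk|>M}\big(|\wh{a_u}|^2+|\wh{a_v}|^2\big)\,d\bk\le K^{-10}\Big\},
\]
which depends only on $\lo$, has probability tending to one. Put
\[
Y_u(\bw)=\im K^{1+\gamma}\,\wh{\hi a_u}(K\bw).
\]
For large $K$ the disc $KB$ lies in $\{|\bk|>M\}$. Together with \eqref{rem} this shows that
\begin{equation}\label{ZY}
\|Z_Ku-Y_u\|_{L^2(B)}+\|Z_Kv-Y_v\|_{L^2(B)}\to0\quad\text{in probability.}
\end{equation}

Condition on $\lo$, and let $\IE'$ be the conditional expectation. The fields $Y_u,Y_v$ are then centered and jointly Gaussian, with
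\begin{align}
\IE'\big[Y_u(\bw)\overline{Y_v(\bw')}\big]&=K^{2+2\gamma}\int_{|\eta|>L}S(\eta)\,\wh{a_u}(K\bw-\eta)\,\overline{\wh{a_v}(K\bw'-\eta)}\,d\eta,\label{cov1}\\
\IE'\big[Y_u(\bw)Y_v(\bw')\big]&=-K^{2+2\gamma}\int_{|\eta|>L}S(\eta)\,\wh{a_u}(K\bw-\eta)\,\wh{a_v}(K\bw'+\eta)\,d\eta,\label{cov2}
\end{align}
and the same formulas for the pairs $(u,u)$ and $(v,v)$. The estimates below are uniform on $\mathcal E_K$ and in $\bw,\bw'\in B$.

Cutting off $\wh{a_u}$ and $\wh{a_v}$ outside $\{|\bk|\le M\}$ changes \eqref{cov1} and \eqref{cov2} by $O(K^{2+2\gamma-5})=o(1)$. After the cut, \eqref{cov2} vanishes unless $|\bw+\bw'|\le2M/K$. This is impossible for large $K$, because $B$ is convex and omits the origin. Likewise \eqref{cov1} vanishes unless $|\bw-\bw'|\le2M/K$. Finally, $|\eta-K\bw|\le M$ implies, for large $K$, that $|\eta|>L$ and $K^{2+2\gamma}S(\eta)=c_0|\bw|^{-2-2\gamma}+o(1)$. By Plancherel's theorem the value of \eqref{cov1} at $\bw'=\bw$ is therefore
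\[
b(\bw)\langle a_u,a_v\rangle+o(1)=b(\bw)\langle u,v\rangle+o(1).
\]

Let $A(\bw)=\big||Y_u(\bw)|^2-|Y_v(\bw)|^2\big|$. The moments $\IE'A(\bw)$ and $\IE'[A(\bw)A(\bw')]$ are continuous functions of the covariances just computed, which stay in a bounded set. It follows that
\[
\IE'A(\bw)=b(\bw)\rho(u,v)+o(1).
\]
It also follows that the conditional covariance of $A(\bw)$ and $A(\bw')$ is bounded, and is $o(1)$ when $|\bw-\bw'|>2M/K$. Since $M/K\to0$, the integral $\int_BA$ has conditional mean $c_B\rho(u,v)+o(1)$ and conditional variance $o(1)$. Hence it converges to $c_B\rho(u,v)$ in probability. The norms of $Y_u,Y_v$ in $L^2(B)$ are bounded in probability, so \eqref{CS} and \eqref{ZY} complete the proof.
\end{proof}

To pass from fixed fields to all fields we need a bound that holds for all of them at once. Write $\Delta_\by u=u(\cdot+\by)-u$.

\begin{prop}[Uniform bound]\label{prop:bound}
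With probability one, for every $R$ there is a finite $C$ such that
\[
K^\gamma\|\Delta_{\be/K}(\mu u)\|\le C\|u\|_\be
\]
for all integers $K\ge1$, all unit vectors $\be$ and all $u\in\cH_\be$ supported in $\{|\bx|\le R\}$.
\end{prop}

\begin{proof}
It suffices to treat one integer $R$. We have
\[
|\Delta_{\be/K}(\mu u)|\le|\Delta_{\be/K}u|+|u\,\Delta_{\be/K}\phi| .
\]
The first term is controlled by $K^\gamma|e^{\im\bk\cdot\be/K}-1|\le2|\bk\cdot\be|^\gamma$. For the second, fix $q>\max\{1/\gamma,1/(1-\gamma)\}\ge2$. For $|\bx|\le R$ put
\[
X(\tau)=K^\gamma(\Delta_{\be/K}\phi)(\bx+\tau\be),\qquad N_K(\bx,\be)=\|X\|_{L^q(-R,R)} .
\]
We claim that
\begin{equation}\label{lines}
\sup_{K,\bx,\be}N_K(\bx,\be)<\infty\quad\text{almost surely.}
\end{equation}

By \eqref{mask}, the restriction of $\phi$ to a line has spectral density at most $C|\nu|^{-1-2\gamma}$, $\nu\in\IR$. So $X$ is stationary, with spectral density at most
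\[
CK^{-1}\omega(\nu/K),\qquad \omega(\nu)=\min(\nu^2,1)\,|\nu|^{-1-2\gamma}.
\]
Since $\omega\in L^1$, the variance of $X(\tau)$ is bounded, and $\IE N_K\le C_1$ with $C_1$ independent of $K,\bx,\be$. Since $q>1/(1-\gamma)$, we also have $\omega\in L^{q/(q-2)}$. Let $\psi$ be a real function in the unit ball of $L^{q/(q-1)}(-R,R)$. The H\"older and Hausdorff--Young inequalities give
\[
\operatorname{Var}\int\psi X\,d\tau\le CK^{-1}\|\wh\psi\|_{L^q}^2\,\|\omega(\cdot/K)\|_{L^{q/(q-2)}}\le CK^{-2/q}.
\]
The norm $N_K$ is the supremum of $\int\psi X$ over a countable set of such $\psi$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} states that an almost surely finite supremum of centered jointly Gaussian variables, of variances at most $V$, exceeds its mean by more than $1$ with probability at most $e^{-1/(2V)}$. Thus
\[
\IP\big(N_K(\bx,\be)>C_1+1\big)\le\exp(-cK^{2/q}).
\]
For each $K$ take a $K^{-2}$-net of the pairs $(\bx,\be)$, with $O(K^6)$ points. By the Borel--Cantelli lemma, $N_K$ is almost surely bounded on these nets, uniformly in $K$. Since $\phi$ is locally H\"older of order $\gamma/2$, moving $(\bx,\be)$ by $K^{-2}$ changes $X$ on $(-R,R)$ by $O(K^\gamma K^{-\gamma})=O(1)$. This proves \eqref{lines}.

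Since $\gamma>1/q$, the space $H^\gamma(\IR)$ embeds in $L^{2q/(q-2)}(\IR)$. For almost every $\bx\perp\be$ with $|\bx|\le R$, H\"older's inequality now gives
\[
\int|u(\bx+\tau\be)X(\tau)|^2d\tau\le C\,N_K(\bx,\be)^2\,\|u(\bx+\cdot\,\be)\|^2_{H^\gamma(\IR)} .
\]
Integrating over $\bx\perp\be$ yields $K^\gamma\|u\,\Delta_{\be/K}\phi\|\le C\|u\|_\be$.
\end{proof}

\section{Uniqueness theorems}\label{sec:unique}

We begin by showing that one pattern determines one projection.

\begin{thm}[Reduction to CT modulo phase factors]\label{thm:reduce}
There is a deterministic sequence $K_j\to\infty$ such that, with probability one, the mask \eqref{mask} has the following property. For every unit vector $\be$ there is a disc $B$ with
\begin{equation}\label{limit}
\lim_{j\to\infty}D^B_{K_j}(u,v)=c_B\,\rho(u,v)\qquad\text{for all }u,v\in\cH_\be .
\end{equation}
In particular, two members of $\cH_\be$, or of $H^\gamma_c(\IR^2)$, have the same coded diffraction pattern only if they differ by a constant phase factor.
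\end{thm}

A mask with this property will be called \emph{admissible}. Everything after the present proof is deterministic.

\begin{rmk}
By Example \ref{ex:shift}, $H^\gamma_c$ cannot be replaced by $H^s_c$ for any $s<\gamma$.
\end{rmk}

\begin{rmk}
Formula \eqref{limit} is constructive. The pattern of a trial function $v$ can be computed from the mask, so the pattern of $u$ yields $\rho(u,v)$. We have $\rho(u,0)=\|u\|^2$, and $\rho(u,v)^2=\|u\|^4-|\langle u,v\rangle|^2$ when $\|v\|=\|u\|$. This gives $|\langle u,v\rangle|$ for all $v\in C_c^\infty$, and hence $u$ up to a phase factor by polarization.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
Choose a countable set $\mathcal D\subset C_c^\infty(\IR^2)$ that contains, for each integer $R$, an $H^1$-dense subset of $C_c^\infty(\{|\bx|<R\})$. Consider the discs $B\subset\IR^2\setminus\{0\}$ with rational center and radius. By Proposition \ref{prop:speckle} and a diagonal argument, there is a deterministic sequence $K_j$ along which the limit in \eqref{limit} holds almost surely for all these discs and all $u,v\in\mathcal D$. Fix a mask for which this is true and for which Proposition \ref{prop:bound} holds.

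Given $\be$, choose a rational disc $B$ in the strip $\{\pi/2\le\bw\cdot\be\le3\pi/2\}$. Then $|e^{\im\bk\cdot\be/K}-1|\ge1$ on $KB$. For $u\in\cH_\be$ supported in $\{|\bx|<R\}$ we obtain
\begin{equation}\label{equi}
\|Z_Ku\|_{L^2(B)}=K^\gamma\|\wh{\mu u}\|_{L^2(KB)}\le2\pi K^\gamma\|\Delta_{\be/K}(\mu u)\|\le C\|u\|_\be ,
\end{equation}
with $C$ independent of $K$ and $u$.

Let $u,v\in\cH_\be$, and choose an integer $R$ such that both supports lie in $\{|\bx|<R\}$. By mollification, $u$ and $v$ are limits in $\|\cdot\|_\be$ of functions $u_n,v_n\in\mathcal D$ supported in the same disc. Since $Z_K$ is linear, \eqref{CS} and \eqref{equi} show that $D_K^B(u_n,v_n)\to D_K^B(u,v)$ uniformly in $K$. Also $\rho(u_n,v_n)\to\rho(u,v)$. This proves \eqref{limit}. If the two patterns agree, then $\rho(u,v)=0$, and \eqref{rho} gives $v=e^{\im\theta}u$.
\end{proof}

It remains to compare the phase factors of different views. If $\wh f(0)\neq0$ they agree, because all slices contain the origin; this is the argument of \cite[Corollary 3.6]{F24}. In general they need not agree, but Example \ref{ex:vortex} is the only way in which they can fail to. As in the CT theorem of \cite{SSW}, we use the fact that a nonzero polynomial vanishes on only finitely many planes.

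\begin{thm}[CT with unknown factors]\label{thm:sync}
Let $\cT$ be an infinite scheme and let $f,g\in L^2_c(\IR^3)$ satisfy
\[
g_\bt=\lambda_\bt f_\bt,\qquad\lambda_\bt\in\IC\setminus\{0\},\qquad\bt\in\cT .
\]
Then one of the following holds.
\begin{enumerate}
\item[(i)] $g=\lambda f$, where $\lambda$ is one of the $\lambda_\bt$.
\item[(ii)] Only finitely many $f_\bt$ vanish, and the directions of all the other views are orthogonal to one vector $\ba\ne0$. If $|\lambda_\bt|=1$ for all $\bt$, then $f,g$ is a vortex pair with axis $\ba$.
\end{enumerate}
In particular, {\rm (i)} holds if $\cT$ is not almost coplanar.
\end{thm}

\begin{proof}
Expand the entire functions $\wh f=\sum_jF_j$ and $\wh g=\sum_jG_j$ in homogeneous polynomials of degree $j$. By \eqref{slice}, $G_j=\lambda_\bt F_j$ on $P_\bt$ for all $j$ and all $\bt\in\cT$. If $f=0$, then every $G_j$ vanishes and (i) holds.

Otherwise choose $n$ with $F_n\neq0$. It vanishes on only finitely many slices. Hence $G_n\neq0$, and the set $\cT'=\{\bt\in\cT:f_\bt\ne0\}$ omits only finitely many views. Each polynomial $F_nG_j-G_nF_j$ vanishes on all the slices, and so is zero. Summing over $j$ and cancelling the common factor of $F_n$ and $G_n$, we get
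\begin{equation}\label{QU}
Q\,\wh g=U\,\wh f,
\end{equation}
where $Q,U$ are nonzero coprime homogeneous polynomials of the same degree $d$. For $\bt\in\cT'$, the product $(U-\lambda_\bt Q)\wh f$ vanishes on $P_\bt$ and $\wh f$ does not. Therefore
\begin{equation}\label{pencil}
U=\lambda_\bt Q\quad\text{on }P_\bt,\qquad\bt\in\cT' .
\end{equation}
If $d=0$, this gives (i).

Suppose $d\ge1$. The complexification of $P_\bt$ is a line in the complex projective plane, and \eqref{pencil} holds on it. This line contains a zero of $Q$, which by \eqref{pencil} is also a zero of $U$. Being coprime, $Q$ and $U$ have finitely many common zeros. So one of them lies on infinitely many of the lines. As the intersection of two real lines, it is represented by a real vector $\ba$, which we take as the third coordinate axis.

The derivative $\partial_3$ is tangent to every slice containing $\ba$. By \eqref{pencil}, the polynomial $Q\partial_3U-U\partial_3Q$ vanishes on infinitely many planes, and so is zero. Then $Q$ divides $\partial_3Q$, which forces $\partial_3Q=0$ and hence $\partial_3U=0$. Thus $Q$ and $U$ are coprime forms in $\xi_1,\xi_2$ alone, and $\ba$ is their only common projective zero. It follows that $\ba\in P_\bt$ for \emph{every} $\bt\in\cT'$. This is the first assertion of (ii).

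Assume now that $|\lambda_\bt|=1$ for all $\bt$. Then $U\bar U=Q\bar Q$ on infinitely many real planes, hence identically. So $U$ divides $\bar Q$, and $U=e^{\im\theta}\bar Q$ for some real $\theta$. In particular $Q$ and $\bar Q$ are coprime. The binary form $Q$ is a product of linear forms, none of which divides $U$. By \eqref{QU}, $\wh f/Q$ is therefore entire. If the quotient of the Fourier transform of a compactly supported distribution by a polynomial is entire, it is again such a transform \cite[Theorem 7.3.2]{Hor}. Writing $\wh f/Q=\wh h$ gives \eqref{vortex}.
\end{proof}

We can now answer the question of the introduction. Say that $\cT$ \emph{determines} a class of objects if any two members of the class with the same coded patterns for all $\bt\in\cT$ differ by a global phase factor.

\begin{thm}[Schemes of uniqueness]\label{thm:main}
Let $\mu$ be admissible, as it is with probability one. For every scheme $\cT$ the following are equivalent:
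\begin{enumerate}
\item[(a)] $\cT$ is not almost coplanar;
\item[(b)] $\cT$ determines $H^\gamma_c(\IR^3)$;
\item[(c)] $\cT$ determines $C^\infty_c(\IR^3)$.
\end{enumerate}
Suppose instead that $\cT$ is infinite and that all but finitely many of its directions are orthogonal to $\ba\neq0$. Let $f,g\in H^\gamma_c(\IR^3)$ not differ by a global phase factor. Then they have the same coded patterns if and only if they form a vortex pair with axis $\ba$ and $f_\bt=0$ in each view whose direction is not orthogonal to $\ba$.
\end{thm}

\begin{proof}
By \eqref{Hs} and Theorem \ref{thm:reduce}, two objects in $H^\gamma_c$ have the same patterns exactly when \eqref{proj} holds for all $\bt\in\cT$. So (a) implies (b) by Theorem \ref{thm:sync}. Clearly (b) implies (c), and (c) implies (a) by Example \ref{ex:vortex}. In the last assertion, sufficiency is Example \ref{ex:vortex} and necessity is Theorem \ref{thm:sync}(ii). The axis found there is parallel to $\ba$, since both are orthogonal to the same infinite set of directions.
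\end{proof}

\begin{rmk}
For $\gamma<1/2$ the class $H^\gamma_c$ contains discontinuous objects, including all piecewise constant voxel objects on all grids. No restriction on the shape of the support is needed.
\end{rmk}

\begin{rmk}
In \eqref{vortex}, $\wh f$ vanishes on the axis. Hence an object in $H^\gamma_c$ with $\int f\neq0$ is determined within that class by every infinite scheme, just as in CT.
\end{rmk}

Along a continuous tilt series the projection itself supplies half a derivative. This lets us treat objects rougher than the mask, although a single pattern no longer determines their projections.

\begin{thm}[Rough objects]\label{thm:rough}
Let $\mu$ be admissible. Suppose that the directions of $\cT$ contain a subset of positive length of a small circle, or subsets of positive length of two different great circles. Then $\cT$ determines $H^\sigma_c(\IR^3)$, where $\sigma=\max(0,\gamma-1/2)$. In particular, it determines $L^2_c(\IR^3)$ if $\gamma\le1/2$.
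\end{thm}

\begin{proof}
Let $f,g\in H^\sigma_c$ have the same patterns. By Proposition \ref{prop:smooth}, for almost every direction in the given subsets, $f_\bt$ and $g_\bt$ belong to the same space $\cH_\be$. Theorem \ref{thm:reduce} gives \eqref{proj} for those views. They include infinitely many directions on a small circle, or infinitely many on each of two great circles. In either case they form a scheme that is not almost coplanar, and Theorem \ref{thm:sync} gives $g=e^{\im\theta}f$.
\end{proof}

Finally, the position of the sample may change between exposures by an unknown amount, as in \cite[Section 3]{F24}, and so may the intensity of the beam. Neither calls for a larger scheme.

\begin{thm}[Unknown positions and intensities]\label{thm:jitter}
Let $\mu$ be admissible, let $\cT$ not be almost coplanar, and let $f,g\in H^\gamma_c(\IR^3)$. Suppose that, for each $\bt\in\cT$, the coded pattern of some translate of $g_\bt$ is a positive multiple of the coded pattern of some translate of $f_\bt$. Then $g=\lambda f(\cdot-\br_0)$ for some $\lambda\in\IC\setminus\{0\}$ and $\br_0\in\IR^3$.
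\end{thm}

\begin{proof}
By Theorem \ref{thm:reduce}, $\wh g=\lambda_\bt e^{-\im\ell_\bt}\wh f$ on $P_\bt$, where $\lambda_\bt\neq0$ and $\ell_\bt$ is a real linear form on $P_\bt$. If $f=0$, then $g=0$ as before. Otherwise let $F_n$ be the first nonzero homogeneous term of $\wh f$, and discard the finitely many views on whose slices it vanishes. On each remaining slice,
\[
G_n=\lambda_\bt F_n,\qquad G_{n+1}=\lambda_\bt(F_{n+1}-\im\ell_\bt F_n).
\]
So the rational function $W=G_{n+1}/G_n-F_{n+1}/F_n$ restricts to $-\im\ell_\bt$ on $P_\bt$. For each $j$, the identity
\[
F_nG_j=G_n\sum_{m=0}^j\frac{W^m}{m!}F_{j-m}
\]
holds on infinitely many planes. After clearing denominators, it therefore holds identically. Summing over $j$ gives $F_n\wh g=G_ne^W\wh f$ at all points of $\IC^3$ where $F_nG_n\ne0$.

Suppose that $W$ is not a polynomial. Write it in lowest terms and choose a zero of the denominator that is not a zero of the numerator. Join it by a complex line to a point where $F_nG_n\wh f\neq0$. On this line $W$ has a pole, so $e^W$ has an essential singularity. But $e^W=F_n\wh g/(G_n\wh f)$ is meromorphic there, a contradiction.

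Hence $W$ is a polynomial and, by homogeneity, a linear form. It is purely imaginary on two different real planes, so $W(\xi)=-\im\br_0\cdot\xi$ with $\br_0\in\IR^3$. Then $g$ and $f(\cdot-\br_0)$ satisfy the hypothesis of Theorem \ref{thm:sync} on the remaining views, which are not almost coplanar.
\end{proof}

\section{Conclusion and discussions}\label{sec:end}

Two separate facts underlie the results. A mask rougher than the projections turns the tail of each pattern into Gaussian speckle, which determines the projection up to a phase factor (Theorem \ref{thm:reduce}). Whether these factors agree depends on the geometry of the directions (Theorem \ref{thm:sync}). Since Example \ref{ex:vortex} applies to all masks, one realization of \eqref{mask} determines $H^\gamma_c$ for every scheme for which any collection of masks could do so. The vortex ambiguity is specific to the dark-field mode, since an unscattered wave of known phase would fix the factor in each view.

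These are uniqueness theorems for exact data in the idealized model of Section \ref{sec:model}. The proof uses arbitrarily fine scales of the mask and arbitrarily high frequencies of the pattern. A pattern is real analytic, so its values on any open set suffice in principle, but that continuation is unstable. The bound given by \eqref{rho} and \eqref{limit} is thus not an error estimate for a finite detector.

The Sobolev exponent is sharp in Theorem \ref{thm:reduce}. We have not shown that the exponents in Theorems \ref{thm:main} and \ref{thm:rough} are sharp. We also do not know whether a smooth mask, for which a single pattern never determines all smooth projections, can make conditions (a) and (c) of Theorem \ref{thm:main} equivalent.

\end{document}
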